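# A Conjugate Momentum for Adaptive Cubic Regularization with Truncated Krylov Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive cubic regularization (ARC) and its momentum version (ARCm) are often run with a Krylov solver of fixed dimension $r$, a setting that their superlinear theory does not cover. We ask how much of the speed lost by restarting this solver can be recovered by the momentum. Near a minimizer whose Hessian has condition number $\kappa$, ARCm recovers none of it in the worst case and needs order $\kappa/r^2$ iterations per digit. We then make the momentum conjugate to the Krylov subspace and take its step size from a scalar quadratic equation. The new method converges locally with factor $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^r$. This is the worst-case factor of $r$ steps of conjugate gradients that are never restarted, and it is optimal among dimension-free bounds. The method is monotone and needs no eigenvalue estimates, no restart schedule, and no additional gradients or Hessian-vector products. On quadratics, the result extends to any linear family of symmetric preconditioners, where it matches the conjugate gradient factor of the best member.

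## 1 Introduction

We consider the smooth, possibly non-convex problem
$$\min_{x\in\mathbb R^n} f(x).$$
Write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. Cubic regularization [10, 14] computes a step $s_k$ from the model
$$m_k(s)=f(x_k)+g_k^\top s+\tfrac12s^\top H_ks+\tfrac{\sigma_k}{6}\|s\|^3,$$
and ARC [4] adjusts $\sigma_k$ along the run. Following Wang et al. [18], Gao and Ng [7] added a momentum term. After a successful step $y_{k+1}=x_k+s_k$, their method ARCm sets
$$v_k=s_k+\beta_kv_{k-1},\qquad x_{k+1}=x_k+v_k,\qquad 0\le\beta_k\le\min\{\tau,\alpha_1\|s_k\|,\alpha_2\|s_k\|^2\},\tag{1.1}$$
subject to the safeguard $f(x_{k+1})\le f(y_{k+1})$.

The local theory in [7] allows inexact steps with $\|\nabla m_k(s_k)\|=O(\|s_k\|^2)$. The experiments there, however, minimize $m_k$ over
$$\mathcal K_k=\operatorname{span}\{g_k,H_kg_k,\dots,H_k^{r-1}g_k\}$$
with $r\le50$. A subspace of fixed dimension cannot in general deliver that accuracy. Near a minimizer, ARC then behaves like conjugate gradients (CG) restarted every $r$ steps, and the momentum is the only direction that survives a restart. This raises our question: *can the momentum make up for the restarts?*

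Suppose that the Hessian at the minimizer has extreme eigenvalues $0<\mu<L$, and put
$$\kappa=\frac L\mu,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \omega=q^{2r},\qquad \chi=\frac{2\sqrt\omega}{1+\omega}.\tag{1.2}$$
In the worst case, $r$ steps reduce the error by the factor $\chi$ for restarted CG, and asymptotically by $q^r$ for uninterrupted CG. These factors are far apart when $\kappa\gg r^2$, because
$$\chi\ge e^{-2r^2/(\kappa-1)},\qquad q^r\le e^{-2r/\sqrt\kappa}.$$

---

**Algorithm 1: ARC with conjugate momentum (ARCcm)**

**Input:** $x_0$, $v_{-1}=0$, $r\ge1$, $\gamma_1>1\ge\gamma_2>\gamma_3>0$, $1>\eta_2>\eta_1>0$, $\sigma_0\ge\sigma_{\min}>0$, and a nondecreasing sequence $p_k>0$ (by default $p_k=1+\ln(k+1)$). Put $c_k=p_k/(1+p_k)$.

For $k=0,1,\dots$, while $g_k\ne0$:

1. Compute $s_k\in\arg\min_{s\in\mathcal K_k}m_k(s)$, $y_{k+1}=x_k+s_k$ and $\rho_k=\dfrac{f(x_k)-f(y_{k+1})}{f(x_k)-m_k(s_k)}$.
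2. If $\rho_k\le\eta_1$ (unsuccessful), set $x_{k+1}=x_k$, $v_k=v_{k-1}$, $\sigma_{k+1}=\gamma_1\sigma_k$, and skip Steps 3–5.
3. **Conjugation.** If $H_k$ is positive definite on $\mathcal K_k$, let $d_k$ be the vector in $v_{k-1}+\mathcal K_k$ with $u^\top H_kd_k=0$ for all $u\in\mathcal K_k$. Otherwise let $d_k=0$. Put
$$\delta_k=-g_k^\top s_k,\qquad a_k=-g_k^\top d_k,\qquad e_k=2\big(f(x_k+d_k)-f(x_k)+a_k\big).$$
4. **Step size.** If $a_k\ge(1-c_k)e_k>0$, let $b_k$ be the root in $(0,1)$ of
$$(1-b)(\delta_k+ba_k)=c_k(\delta_k+b^2e_k),\tag{1.3}$$
and set $\beta_k=b_k$ provided that $f(y_{k+1}+b_kd_k)\le f(y_{k+1})$. In all other cases set $\beta_k=0$.
5. Set $v_k=s_k+\beta_kd_k$ and $x_{k+1}=x_k+v_k$. Set $\sigma_{k+1}=\max\{\sigma_{\min},\gamma\sigma_k\}$, where $\gamma=\gamma_3$ if $\rho_k>\eta_2$ and $\gamma=\gamma_2$ otherwise.

---

Our results, in the order in which they appear, are the following.

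- We introduce ARCcm (Algorithm 1) and prove an explicit accelerated bound for its unregularized form on quadratics (Theorem 2.3).
- For non-convex $f$, ARCcm keeps the first-order global guarantee of truncated ARC (Proposition 2.4). At a nondegenerate minimizer it converges with factor $q^r$ (Theorem 2.6).
- The worst-case local factor of ARCm is $\chi$, whatever its parameters (Theorem 3.1). No momentum scheme has a dimension-free bound better than $q^r$ (Corollary 3.2).
- On quadratics, the same rule competes with the best preconditioner in a linear family without knowing it (Corollary 4.1). We also prove an $O(1/k^2)$ bound when $\beta_k$ comes from an exact line search (Theorem 4.2).

Several ingredients are classical. On a quadratic, $d_k$ turns out to be $y_{k+1}-x_{k-1}$, the direction of parallel tangents [16] and of Chebyshev semi-iteration [8]. The mutual orthogonality of consecutive restarted CG iterates, and their two-cycles, appear in Forsythe's work [5]. Adding the previous step to a restarted Krylov subspace is the idea of LGMRES [1] and heavy ball GMRES [11]; see [2] for eigenvalue solvers.

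The difficulty is that a Krylov step acts as a preconditioner that changes at every iteration. With general variable preconditioning, CG can be as slow as steepest descent [12]. CG also loses finite termination after an incorrect start [15], and a non-quadratic objective generally produces one. We know of no accelerated bound for the methods of [1, 11] with $r\ge2$.

The closest accelerated results concern subspace methods built from past gradients and iterates. Tupitsa [17] obtains a local accelerated rate with a cubic model and adaptive restarts, and Kuruzov et al. [13] accelerate without knowing $\mu$. Here the inner Krylov solver is left unchanged, and we obtain the sharp factor in both $\kappa$ and $r$.

## 2 The Proposed ARCcm Algorithm

Algorithm 1 changes the direction and the step size in (1.1) and keeps the safeguard. Step 1 already multiplies $H_k$ by a basis of $\mathcal K_k$, so Step 3 needs no new Hessian-vector product. The momentum costs one projection and at most two function values.

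For a successful iteration, define
$$N_k(b)=\delta_k+b^2e_k,\qquad G_k(b)=\delta_k+ba_k,\qquad N_k=N_k(\beta_k),\qquad G_k=G_k(\beta_k).$$
Then $G_k=-g_k^\top v_k$ is the slope of the step, and $N_k$ approximates its curvature $v_k^\top H_kv_k$. Our analysis uses the potential
$$\Psi_p(N,G)=N\,(N/G)^p,\qquad \Psi_k=\Psi_{p_k}(N_k,G_k).$$
The first lemma explains equation (1.3).

**Lemma 2.1.** *Let $\delta>0$, $e\ge0$, $a\in\mathbb R$, $p>0$ and $c=p/(1+p)$. The equation $(1-b)(\delta+ba)=c(\delta+b^2e)$ has exactly one root $b\in(0,1)$. Put $N=\delta+b^2e$ and $G=\delta+ba$. Then $G>0$, and the following hold.*

*(i) $G\ge N$ if and only if $a\ge(1-c)e$.*

*(ii) If $N^-\ge\delta+e$, $G^->0$ and $G^--N^-\le a-\delta$, then $\Psi_p(N,G)\le b\,\Psi_p(N^-,G^-)$.*

*Proof.* The polynomial $h(t)=(1-t)(\delta+ta)-c(\delta+t^2e)$ has degree at most two, and $h(0)>0>h(1)$. Hence the root is unique, and $G=cN/(1-b)>0$. Thus $G\ge N$ is equivalent to $b\ge1-c$, that is, to
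$$h(1-c)=c(1-c)\big(a-(1-c)e\big)\ge0.$$
This proves (i). For (ii), expanding gives
$$N-(1-b)G=b\big[b(\delta+e)-(1-b)(a-\delta)\big]\le b\big[N^--(1-b)G^-\big].$$
Substitute $1-b=cN/G$, divide by $N$, and use the weighted arithmetic-geometric mean inequality:
$$\frac{bN^-}{N}\ge(1-c)+c\,\frac{bG^-}{G}\ge\Big(\frac{bG^-}{G}\Big)^c.$$
Raising this to the power $1+p$ proves (ii), since $c(1+p)=p$. ∎

By (i), Step 4 always produces $G_k\ge N_k$. As $p_k$ is nondecreasing, for a successful iteration $k-1$ with $\delta_{k-1}>0$ we have
$$\Psi_{p_k}(N_{k-1},G_{k-1})\le\Psi_{k-1}.\tag{2.1}$$

We first study the *limit iteration*, by which we mean Algorithm 1 with $f(x)=\frac12x^\top Ax$, $\mu I\preceq A\preceq LI$ and $\sigma_k\equiv0$. All of its steps are successful. Let $\langle x,z\rangle_A=x^\top Az$, with norm $\|\cdot\|_A$ and orthogonality $\perp_A$.

If $\mathsf T_r$ is the Chebyshev polynomial of degree $r$, then
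$$\pi_*(t)=\mathsf T_r\Big(\frac{L+\mu-2t}{L-\mu}\Big)\Big/\mathsf T_r\Big(\frac{L+\mu}{L-\mu}\Big)=1-t\psi_*(t)\tag{2.2}$$
satisfies $\deg\psi_*<r$ and $|\pi_*|\le\chi$ on $[\mu,L]$. We use only two properties of the subspaces.

- **(P1)** $\mathcal K_k=\mathcal K(x_k)$, where $\mathcal K(x)=\{MAx:M\in\mathcal P\}$ and $\mathcal P$ is a linear space of symmetric matrices.
- **(P2)** Some $M_*\in\mathcal P$ satisfies $\|I-M_*A\|_A\le\chi=2\sqrt\omega/(1+\omega)$.

They hold with $\mathcal P=\operatorname{span}\{I,A,\dots,A^{r-1}\}$ and $M_*=\psi_*(A)$.

**Lemma 2.2.** *In the limit iteration, with arbitrary step sizes $\beta_k$, the following hold.*

*(i) For $k\ge1$, we have $d_k=v_{k-1}+s_k$, $N_{k-1}=\delta_k+e_k$ and $G_{k-1}=a_k+e_k$.*

*(ii) For all $k$ and $b$, we have $(1-\omega)G_k(b)\le N_k(b)$.*

*Proof.* Both $y_{k+1}$ and $d_k$ are $A$-orthogonal to $\mathcal K(x_k)$. Hence so is $z=y_{k+1}+bd_k$ for every $b$, and in particular so is $x_{k+1}$. Moreover $\delta_k=\|s_k\|_A^2$ and $e_k=\|d_k\|_A^2$, so that
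$$N_k(b)=\|z-x_k\|_A^2,\qquad G_k(b)=-\langle x_k,z-x_k\rangle_A.$$

(i) The form $z^\top AMAx$ is symmetric in $z$ and $x$. Therefore $x_k\perp_A\mathcal K(x_{k-1})$ implies $x_{k-1}\perp_A\mathcal K(x_k)$. It follows that $y_{k+1}-x_{k-1}=v_{k-1}+s_k$ is $A$-orthogonal to $\mathcal K(x_k)$, so it equals $d_k$. Consequently
$$N_{k-1}=\|d_k-s_k\|_A^2=e_k+\delta_k,$$
$$G_{k-1}=-\langle x_{k-1},d_k\rangle_A=-\langle x_k+s_k-d_k,d_k\rangle_A=a_k+e_k.$$

(ii) By (P2), $\langle z,x_k\rangle_A=\langle z,(I-M_*A)x_k\rangle_A\le\chi\|z\|_A\|x_k\|_A$. Hence
$$
\begin{aligned}
N_k(b)-(1-\omega)G_k(b)&=\|z\|_A^2-(1+\omega)\langle z,x_k\rangle_A+\omega\|x_k\|_A^2\\
&\ge\big(\|z\|_A-\sqrt\omega\,\|x_k\|_A\big)^2\ge0.
\end{aligned}\tag{2.3}
$$
∎

Part (ii) is the reason that no spectral information is needed: the observable ratio $N_k(b)/G_k(b)$ in (1.3) is always at least the unknown number $1-\omega$. From now on, let
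$$\omega_k=1-c_k(1-\omega)=\omega+\frac{1-\omega}{1+p_k}.$$

**Theorem 2.3.** *The limit iteration satisfies*
$$f(x_k)\le\frac{4}{(1-\omega)^{2+p_k}}\Big(\prod_{i=1}^k\omega_i\Big)f(x_0).$$

*Proof.* Let $k\ge1$ and $x_k\ne0$. Then $\delta_k>0$. Also $a_k+e_k=G_{k-1}>0$, so $d_k\ne0$ and $e_k>0$. Let $b_k$ be the root of (1.3), whether or not the algorithm computes it. By Lemma 2.2(ii),
$$1-b_k=c_k\,\frac{N_k(b_k)}{G_k(b_k)}\ge c_k(1-\omega),$$
so $b_k\le\omega_k$. Lemmas 2.1(ii) and 2.2(i), together with (2.1), give
$$\Psi_{p_k}\big(N_k(b_k),G_k(b_k)\big)\le\omega_k\Psi_{k-1}.\tag{2.4}$$

Suppose that $a_k\ge(1-c_k)e_k$. Then $G_k(b_k)\ge N_k(b_k)$, that is, $a_k\ge b_ke_k$. Hence
$$f(y_{k+1}+b_kd_k)-f(y_{k+1})=-b_ka_k+\tfrac12b_k^2e_k\le0.$$
The safeguard is passed, and the left side of (2.4) equals $\Psi_k$.

Otherwise $\beta_k=0$ and $G_k(b_k)<N_k(b_k)$. The left side of (2.4) is then at least $N_k(b_k)\ge\delta_k=\Psi_k$.

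Thus $\Psi_k\le\omega_k\Psi_{k-1}$ in both cases, and $\Psi_0=\delta_0\le\|x_0\|_A^2$. Finally, $\|y_{k+1}\|_A\le\chi\|x_k\|_A$ by (P2), so
$$\frac{(1-\omega)^2}{4}\|x_k\|_A^2\le(1-\chi^2)\|x_k\|_A^2\le\delta_k\le N_k\le\frac{\Psi_k}{(1-\omega)^{p_k}},$$
where the last inequality is Lemma 2.2(ii). ∎

**Remark.** We have $(1-\omega)^{-1}\le\Lambda:=1+\sqrt\kappa/(4r)$. With $p_k\equiv1$, the objective is therefore reduced by a factor $\varepsilon$ within $\lceil2\Lambda\ln(4\Lambda^3/\varepsilon)\rceil$ iterations. Letting $p_k$ grow slowly gives the sharp asymptotic factor $\omega$.

### 2.1 Global Convergence

We now return to non-convex $f$ and $\sigma_k\ge\sigma_{\min}>0$.

**Assumption 1.** The function $f$ is twice continuously differentiable and bounded below. Its Hessian is $L_{\rm H}$-Lipschitz, and $\|\nabla^2f(x)\|\le L_{\rm g}$ whenever $f(x)\le f(x_0)$.

Because of the safeguard, the usual Cauchy-point argument for ARC [4] applies. We include it for completeness.

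**Proposition 2.4.** *Under Assumption 1, an infinite run of Algorithm 1 satisfies $\sigma_k\le\sigma_{\max}:=\max\{\sigma_0,\gamma_1L_{\rm H}\}$, $g_k\to0$, and $\min_{k<T}\|g_k\|=O(T^{-1/2})$.*

*Proof.* If $\sigma_k\ge L_{\rm H}$, then $f(y_{k+1})\le m_k(s_k)$ and $\rho_k\ge1$. This bounds $\sigma_k$. If $S$ of the first $T$ iterations are successful, then $\sigma_0\gamma_1^{T-S}\gamma_3^S\le\sigma_{\max}$, so $S$ grows linearly with $T$.

Let $t_k=\min\{\|g_k\|/(2L_{\rm g}),\sqrt{\|g_k\|/\sigma_{\max}}\}$. Comparing $s_k$ with $-t_kg_k/\|g_k\|$ shows that a successful iteration satisfies
$$f(x_k)-f(x_{k+1})\ge\tfrac12\eta_1t_k\|g_k\|.$$
These decreases are summable, and unsuccessful iterations leave $g_k$ unchanged. Both remaining claims follow. ∎

### 2.2 Local Convergence

**Assumption 2.** The run is infinite and $x_k\to\bar x$, where $A=\nabla^2f(\bar x)$ has extreme eigenvalues $0<\mu<L$.

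By Proposition 2.4, $\bar x$ is a local minimizer. In the proofs we take $\bar x=0$ and $f(0)=0$. Constants in $O(\cdot)$ and $\asymp$ may depend on the problem and the run, but not on $k$ or $b$.

The next lemma shows that the relations of Lemma 2.2 persist as inequalities with summable relative errors. Step 3 is essential here, since it restores orthogonality regardless of earlier iterations.

**Lemma 2.5.** *Under Assumptions 1 and 2, there are $C>0$ and $\xi\in(0,1)$ with the following property. For all large $k$, the iteration is successful, $\delta_k\asymp\|x_k\|^2$, $e_k\asymp\|d_k\|^2$, and, for every $b\in[0,1]$:*

*(i) $(1-\omega)G_k(b)\le(1+C\xi^k)N_k(b)$;*

*(ii) if $f(y_{k+1}+bd_k)>f(y_{k+1})$, then $G_k(b)\le(1+C\xi^k)N_k(b)$;*

*(iii) $\delta_k+e_k\le(1+C\xi^k)N_{k-1}$ and $a_k-\delta_k\ge G_{k-1}-(1+C\xi^k)N_{k-1}$.*

*Proof.* We have $g_k=Ax_k+O(\|x_k\|^2)$ and $H_k=A+O(\|x_k\|)$. For large $k$, the spectrum of $H_k$ lies in $[\mu/2,2L]$. With $\nu_k=\sigma_k\|s_k\|/2$, optimality in Step 1 reads
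$$u^\top\big(g_k+(H_k+\nu_kI)s_k\big)=0\qquad(u\in\mathcal K_k).\tag{2.5}$$
Taking $u=s_k$ and $u=g_k$ gives
$$\|s_k\|\asymp\|x_k\|,\qquad\nu_k=O(\|x_k\|),\qquad\delta_k=s_k^\top H_ks_k+O(\|x_k\|^3).$$
The predicted and actual decreases at $y_{k+1}$ both equal $\delta_k/2+O(\|x_k\|^3)$. Hence $\rho_k\to1$, and every late iteration reduces $f$ by at least a fixed fraction. It follows that $\|x_k\|=O(\xi^k)$ for some $\xi<1$, and that $\|x_k\|=O(\|x_{k-1}\|)$.

The vector $d_k$ is an $H_k$-orthogonal projection of $v_{k-1}=x_k-x_{k-1}$, so $\|d_k\|=O(\|x_{k-1}\|)$. Taylor's formula then gives $e_k=(1+O(\xi^k))\,d_k^\top H_kd_k$. Since $s_k^\top H_kd_k=0$, we obtain
$$N_k(b)=(1+O(\xi^k))\|s_k+bd_k\|_A^2\asymp\|x_k\|^2+b^2\|d_k\|^2.\tag{2.6}$$

Let $z=y_{k+1}+bd_k$, and let $\psi$ range over a bounded set of polynomials of degree less than $r$. The vector $u=\psi(H_k)g_k$ lies in $\mathcal K_k$ and equals $\psi(A)Ax_k+O(\|x_k\|^2)$. By (2.5) and Step 3,
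$$u^\top Az=u^\top\big[(Ax_k-g_k)+(A-H_k)(s_k+bd_k)-\nu_ks_k\big].$$
Together with (2.6), this yields, uniformly in $\psi$,
$$\langle z,\psi(A)Ax_k\rangle_A=O\big(\xi^kN_k(b)\big).\tag{2.7}$$

(i) Taking $\psi=\psi_*$ in (2.7) gives
$$\langle z,x_k\rangle_A\le\chi\|z\|_A\|x_k\|_A+O(\xi^kN_k(b)).$$
Also $G_k(b)=-\langle x_k,z-x_k\rangle_A+O(\xi^kN_k(b))$. The claim follows from (2.6) and the computation (2.3).

(ii) Taylor's formula at $x_k$ gives
$$f(z)-f(y_{k+1})=-ba_k+\tfrac12b^2e_k+O(\xi^kN_k(b)).$$
If this is positive, then $G_k(b)-N_k(b)=ba_k-b^2e_k\le C\xi^kN_k(b)$.

(iii) Let $\theta_1,\dots,\theta_j\in[\mu/2,2L]$ be the eigenvalues of the compression $\widetilde H$ of $H_k$ to $\mathcal K_k$, where $j=\dim\mathcal K_k$. Define the polynomial $\psi_k$ of degree $j-1$ by
$$1-(t+\nu_k)\psi_k(t)=\prod_{i=1}^j\frac{\theta_i-t}{\theta_i+\nu_k}.\tag{2.8}$$
Its coefficients are bounded independently of $k$. We have $\psi_k(\widetilde H)=(\widetilde H+\nu_kI)^{-1}$ and $\widetilde H^ig_k=H_k^ig_k$ for $i<j$. Thus (2.5) gives $s_k=-\psi_k(H_k)g_k$.

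Write $\simeq$ for equality up to $O(\xi^kN_{k-1})$. By (2.6), this absorbs all terms of order $\|x_{k-1}\|^3$. Apply (2.7) at iteration $k-1$, with $z=x_k$ and $\psi=\psi_k$. The symmetry of $A\psi_k(A)A$ gives $\langle x_{k-1},s_k\rangle_A\simeq0$, and therefore
$$v_{k-1}^\top H_ks_k\simeq-\delta_k.$$
For $\tilde d=v_{k-1}+s_k$, it follows that
$$s_k^\top H_k\tilde d\simeq0,\qquad\tilde d^\top H_k\tilde d\simeq N_{k-1}-\delta_k.$$
Since $d_k$ is also an $H_k$-orthogonal projection of $\tilde d$, we have $e_k\simeq d_k^\top H_kd_k\le\tilde d^\top H_k\tilde d$. This is the first inequality.

For the second, apply (2.5) to $u=\tilde d-d_k\in\mathcal K_k$. It gives $g_k^\top u\simeq-s_k^\top H_k\tilde d\simeq0$. Hence
$$a_k\simeq-g_k^\top\tilde d=\delta_k+G_{k-1}-(g_k-g_{k-1})^\top v_{k-1}\simeq\delta_k+G_{k-1}-N_{k-1}.$$
∎

**Theorem 2.6.** *Let Assumptions 1 and 2 hold, and let $p_k=o(k)$. Then*
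$$f(x_k)-f(\bar x)=O\Big((1-\omega)^{-p_k}\prod_{i=1}^k\omega_i\Big).$$
*If also $p_k\to\infty$, as in the default choice, then*
$$\limsup_{k\to\infty}\|x_k-\bar x\|^{1/k}\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^r.$$

*Proof.* Let $k$ be large, put $\zeta_k=1+C\xi^k$, and let $b_k$ be the root of (1.3). By Lemma 2.5(iii), we may apply Lemma 2.1(ii) with $N^-=\zeta_kN_{k-1}$ and $G^-=G_{k-1}$. With (2.1), this gives
$$\widetilde\Psi_k:=\Psi_{p_k}\big(N_k(b_k),G_k(b_k)\big)\le b_k\zeta_k^{1+p_k}\Psi_{k-1}.$$
Lemma 2.5(i) gives $1-b_k\ge c_k(1-\omega)/\zeta_k$, so $b_k\le\omega_k+C\xi^k$.

If $\beta_k=b_k$, then $\Psi_k=\widetilde\Psi_k$. Otherwise $\beta_k=0$, and this happens because $d_k=0$, because $a_k<(1-c_k)e_k$, or because the safeguard fails. In each case $G_k(b_k)\le\zeta_kN_k(b_k)$, by Lemmas 2.1(i) and 2.5(ii). Hence
$$\Psi_k=\delta_k\le N_k(b_k)\le\zeta_k^{p_k}\widetilde\Psi_k.$$
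Since $\omega_k\ge\omega$, in all cases
$$\Psi_k\le\omega_k\big(1+C\xi^k/\omega\big)^{2+2p_k}\Psi_{k-1}.$$
The error factors have a finite product, because $\sum_k(1+p_k)\xi^k<\infty$. Finally, Lemma 2.5 gives
$$f(x_k)\asymp\|x_k\|^2\asymp\delta_k\le N_k\le\Big(\frac{\zeta_k}{1-\omega}\Big)^{p_k}\Psi_k.$$
This proves the first claim. The second follows because $\omega_k\to\omega=q^{2r}$ and $p_k/k\to0$. ∎

**Remark.** If $f(x)=\ell(Bx)$, as in the robust regression model of [7], the iterates stay in $x_0+\operatorname{range}B^\top$. The Hessian then needs to be positive definite only on $\operatorname{range}B^\top$, and $\kappa$ is computed on that subspace.

## 3 ARCm with Truncated Solutions

For ARCm, comparing $s_k$ with $-\psi_*(H_k)g_k$ shows that the local factor is at most $\chi$. We now show that the rule (1.1) does not improve on this. The quadratic below is the classical extremal example for CG [9]. The point is that its slow two-cycle survives both the cubic term and the momentum.

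**Theorem 3.1.** *For every $r\ge1$ and $0<\mu<L$, there is a quadratic $f(x)=\frac12x^\top Ax$ on $\mathbb R^{r+1}$, with extreme eigenvalues $\mu$ and $L$, that has the following property. Fix any parameters of ARCm and any $\varepsilon\in(0,\chi)$. For all $x_0$ in a nonempty open set, every run of ARCm with subproblems solved on $\mathcal K_k$ satisfies*
$$\|x_{k+1}\|_A\ge(\chi-\varepsilon)\|x_k\|_A\qquad\text{for all }k.$$

*Proof.* Let $A=\operatorname{diag}(\lambda_0,\dots,\lambda_r)$, and define
$$\lambda_i=\frac{L+\mu}{2}-\frac{L-\mu}{2}\cos\frac{i\pi}{r},\qquad w_i=\prod_{j\ne i}(\lambda_j-\lambda_i)^{-1}.$$
Then $\pi_*(\lambda_i)=(-1)^i\chi$, and $w_i$ has sign $(-1)^i$. Lagrange interpolation gives $\sum_iw_i\lambda_i^j=0$ for $j<r$.

Let $\Phi(x)$ minimize $f$ on $x+\mathcal K(x)$. Suppose that $x$ has no zero coordinate. Then $x,Ax,\dots,A^rx$ are independent, so $\Phi(x)\ne0$ and $\dim\mathcal K(x)=r$. The Euclidean orthogonal complement of $\mathcal K(x)$ is spanned by the vector with entries $w_i/(Ax)_i$. Thus $A\Phi(x)$ is a nonzero multiple of this vector. Consequently $\Phi$ induces a smooth *involution* $\bar\Phi$ on the lines $[x]$ with no zero coordinate.

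Define $x^*$ by $(Ax^*)_i=|w_i|^{1/2}$, and let $J=\operatorname{diag}((-1)^i)$. The point $\pi_*(A)x^*=\chi Jx^*$ lies in $x^*+\mathcal K(x^*)$, and its gradient is orthogonal to $\mathcal K(x^*)$. The same argument applies to $Jx^*$, so
$$\Phi(x^*)=\chi Jx^*,\qquad\Phi(Jx^*)=\chi x^*.\tag{3.1}$$

Now run ARCm from a point with $\|x_0\|\le1$. Since $f(x_k+s)\le m_k(s)$, we always have $\rho_k\ge1$ and $\sigma_k\le\sigma_0$. By (2.5), $y_{k+1}=\Phi(x_k)+O(\|x_k\|^2)$. The vectors $v_k$ are bounded because $f$ decreases, so (1.1) gives $\beta_kv_{k-1}=O(\|x_k\|^2)$. Therefore
$$x_{k+1}=\Phi(x_k)+O(\|x_k\|^2),\tag{3.2}$$
uniformly over these starting points and all admissible $\beta_k$. As $\|\Phi(x)\|_A\le\chi\|x\|_A$, we have $\sum_k\|x_k\|=O(\|x_0\|)$ for small $x_0$.

While $[x_{2j}]$ stays in a small neighborhood of $[x^*]$, equation (3.2) and the involution property give, in the angular distance,
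$$\operatorname{dist}\big([x_{2j+1}],\bar\Phi[x_{2j}]\big)+\operatorname{dist}\big([x_{2j+2}],[x_{2j}]\big)=O(\|x_{2j}\|).$$
Take $x_0\ne0$ small, with $[x_0]$ close to $[x^*]$. By induction, the even lines stay as close as we wish to $[x^*]$, and the odd lines to $[Jx^*]$. The claim follows from (3.1), (3.2) and continuity. ∎

The same example gives the classical lower bound for all momentum schemes.

**Corollary 3.2.** *For every $k\ge1$ there are a quadratic in dimension $rk+1$ with condition number $\kappa$ and a point $x_0$ such that any sequence with $x_{j+1}-x_j\in\mathcal K(x_0)+\dots+\mathcal K(x_j)$ satisfies $\|x_k\|_A\ge q^{rk}\|x_0\|_A$.*

*Proof.* By induction, $x_k-x_0\in\operatorname{span}\{g_0,Ag_0,\dots,A^{rk-1}g_0\}$. Apply (3.1) with $rk$ in place of $r$, and note that $2q^{rk}/(1+q^{2rk})\ge q^{rk}$. ∎

**Remark.** For $r=50$, the factors $\chi$ and $q^r$ correspond to about $461$ and $23$ iterations per decimal digit when $\kappa=10^6$. When $\kappa=10^8$, they correspond to about $46{,}000$ and $230$. These numbers are evaluations of (1.2); we report no experiments.

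## 4 Other Subspaces and Step Sizes

This section concerns the limit iteration. Since Theorem 2.3 uses only (P1) and (P2), it is not restricted to Krylov subspaces.

**Corollary 4.1.** *Let $M_1,\dots,M_r$ be symmetric matrices, and run the limit iteration with $\mathcal K_k=\operatorname{span}\{M_1g_k,\dots,M_rg_k\}$. Suppose that some positive definite linear combination $M$ of the $M_i$ satisfies $\lambda_{\max}(MA)/\lambda_{\min}(MA)\le\kappa_*$, where $\kappa_*>1$. Then Theorem 2.3 holds with*
$$\omega=\Big(\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}\Big)^2.$$

*Proof.* Property (P1) holds with $\mathcal P=\operatorname{span}\{M_1,\dots,M_r\}$. The matrix $MA$ is self-adjoint for $\langle\cdot,\cdot\rangle_A$. Hence a multiple $M_*$ of $M$ satisfies
$$\|I-M_*A\|_A\le\frac{\kappa_*-1}{\kappa_*+1}=\frac{2\sqrt\omega}{1+\omega},$$
which is (P2). ∎

**Remark.** The matrices need not commute, and the algorithm knows neither $M$ nor $\kappa_*$. In this setting multipreconditioned CG has no short recurrence in general [3]. Online scaling [6] also competes with the best preconditioner in a family. It treats general strongly convex functions, with an iteration count proportional to $\kappa_*$. On quadratics, Corollary 4.1 gives $\sqrt{\kappa_*}$, with the CG constant and one momentum vector.

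Finally, consider the exact line search $\beta_k=a_k/e_k$ for $k\ge1$. Then $x_{k+1}$ minimizes $f$ on $x_k+\mathcal K_k+\operatorname{span}\{v_{k-1}\}$, which is the energy-norm version of LGMRES$(r,1)$ [1].

**Theorem 4.2.** *With Krylov subspaces and exact line search, the limit iteration satisfies*
$$f(x_T)\le\frac{L\|x_0\|^2}{2rT^2}\qquad(T\ge1).$$

*Proof.* Assume that $x_T\ne0$. Then $\dim\mathcal K_k=r$ for $k<T$, since otherwise $y_{k+1}=0$. Put $F_k=\|x_k\|_A^2$, and use the convention $1/N_{-1}=0$.

The line search gives $G_k=N_k=F_k-F_{k+1}$. For $k\ge1$, Lemma 2.2(i) then gives $a_k=\delta_k$ and $e_k=N_{k-1}-\delta_k>0$. It follows that, for $k\ge0$,
$$\frac1{N_k}+\frac1{N_{k-1}}=\frac1{\delta_k},\qquad\frac{v_k}{N_k}=\frac{s_k}{\delta_k}+\frac{v_{k-1}}{N_{k-1}}.$$
Hence the points $z_k=x_k+F_kv_{k-1}/N_{k-1}$ satisfy $z_0=x_0$ and $z_{k+1}=z_k+F_ks_k/\delta_k$.

Write $s_k=-\psi_k(A)Ax_k$ as in (2.8), now with $\nu_k=0$ and $0<\theta_i\le L$. Put
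$$h_k=\psi_k(0)=\sum_{i=1}^r\frac1{\theta_i}\ge\frac rL,\qquad t_k=\frac{\|s_k\|^2}{\delta_k}\le\max_i\frac1{\theta_i}\le h_k.$$
Since $(\psi_k(A)-h_kI)x_k\in\mathcal K_k$, every $x\perp_A\mathcal K_k$ satisfies $s_k^\top x=-h_k\langle x_k,x\rangle_A$. Taking $x=y_{k+1}$ and, for $k\ge1$, $x=d_k$, we obtain
$$s_k^\top x_k=-h_kF_k+(h_k-t_k)\delta_k,\qquad s_k^\top v_{k-1}=(h_k-t_k)\delta_k.$$
Expanding $\|z_{k+1}\|^2$ and using $\delta_k\le N_k$ now gives
$$\|z_k\|^2-\|z_{k+1}\|^2=t_k\frac{F_k^2}{\delta_k}+2(h_k-t_k)\frac{F_kF_{k+1}}{N_k}\ge\frac rL\,\frac{F_kF_{k+1}}{N_k}.$$
Since $N_k/(F_kF_{k+1})=1/F_{k+1}-1/F_k$, the Cauchy–Schwarz inequality yields
$$T^2\le\sum_{k<T}\frac{F_kF_{k+1}}{N_k}\cdot\sum_{k<T}\frac{N_k}{F_kF_{k+1}}\le\frac{L\|x_0\|^2}{r}\cdot\frac1{F_T}.$$
∎

## 5 Conclusion and Future Works

With a Krylov solver of fixed dimension, the momentum of ARCm leaves the worst-case local factor unchanged. A conjugate momentum with step size (1.3), under the same safeguard, recovers the worst-case factor of uninterrupted CG without spectral information.

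For non-convex objectives, our acceleration result is local and requires a nondegenerate minimizer. The constants in Lemma 2.5 may grow exponentially with $r$, and we do not improve the global complexity of ARC. Two further questions remain open. The first is whether the unconjugated direction in (1.1) can accelerate once its caps are removed. The second is whether the exact line search of Theorem 4.2 also attains the linear factor $q^r$.
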